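# A Short Proof of Consistency for Partially Functional Linear Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kong, Xue, Yao and Zhang proved estimation and selection consistency for a penalized regression on finitely many random curves and exponentially many scalar covariates. This paper gives a short proof with the same convergence rate and weaker growth restrictions. It assumes their eigenvalue spacing, coefficient decay and signal strength conditions, subGaussian errors, fourth moments for the curves and significant covariates, bounded mean squares for all covariates, accurately smoothed curves and a nondegenerate design. The estimated principal components are handled by one weighted inequality and one exact identity, with no expansion of eigenfunctions. Least squares on the true model is then checked directly to be a local minimizer. If the smoothing error is slightly smaller, the same estimates give a normal limit for the scalar coefficients. An example shows that the limiting covariance stated by those authors needs correction.

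*Some key words*: Functional data; Oracle estimator; Principal components; Rayleigh quotient; Smoothly clipped absolute deviation.

## 1. INTRODUCTION

Regression on a random curve is commonly carried out through its leading principal component scores; see Hall & Horowitz (2007). Shin (2009) added finitely many scalar covariates, and Lian (2011) studied selection among several curves. Kong et al. (2016) treated several curves together with an ultra-high number of scalar covariates, using the penalty of Fan & Li (2001). Their main result, Theorem 1, gives a local minimizer that discards the irrelevant predictors and has standardized estimation error $O_p[\{(q_n+s_n)/n\}^{1/2}]$. Here $q_n$ counts the significant scalar covariates and $s_n$ the scores kept for each curve.

The difficulty is that the scores are estimated and their variances tend to zero, so they must be estimated with small relative error. With eigenvalue gaps of order at least $k^{-a-1}$, the entrywise bounds of Lian (2011) give consistency when $s_n^{5a+3}=o(n)$, a much narrower range than that of Kong et al. (2016). Finer tools include the expansions of Hall & Hosseini-Nasab (2006), the relative perturbation bounds of Jirak & Wahl (2018) and the excess risk bounds used by Wahl (2018). Later work on the high-dimensional model, such as Fang et al. (2020) and Lv et al. (2021), concerns other estimators. I know of no later proof of the theorem itself.

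The proof given here needs none of these finer tools. An exact identity shows that the mean squared error of the $k$th score is the $k$th sample eigenvalue times the squared error of the eigenfunction, up to smoothing error and two terms bounded by the covariance error. The eigenvalue cancels on standardization, so the condition $s_n^{2a+2}=o(n)$ suffices. The Cauchy–Schwarz inequality then shows that truncation, smoothing and eigenfunction estimation together alter the response vector by a vector of norm $O_p(1)$. What remains is ordinary least squares. The only outside results used for consistency, beyond elementary inequalities, are those of Weyl and Hoeffding.

The ingredients are classical. The identity is the Rayleigh quotient identity of finite element analysis (Strang & Fix, 1973, Ch. 6). The eigenfunction bound is the residual argument of Davis & Kahan (1970), summed over the eigenfunctions. Checking that the oracle estimator is a local minimizer follows Kim et al. (2008), and projection of the errors onto the estimated scores appears in Lian (2011). The contribution is to show that these steps suffice for the whole theorem.

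References to the numbered statements of Kong et al. (2016) follow their manuscript version. Their conditions (B1)–(B5) and their proofs are in a supplement that was not available to me. I therefore state explicit regularity conditions and derive them from (B1)–(B5) as I recall them. Only the comparison of hypotheses depends on that recollection; the proofs do not.

## 2. PENALIZED REGRESSION ON ESTIMATED SCORES

### 2·1. *Model and principal components*

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(T)$, where $T$ is a compact interval. Let $\|\cdot\|$ denote the $L^2$ or Euclidean norm, and $\|\cdot\|_F$ the Hilbert–Schmidt or Frobenius norm. The model is

$$
y_i=\sum_{j=1}^d\langle x_{ij},\beta_{j0}\rangle+z_i^{\mathrm T}\gamma_0+\epsilon_i\qquad(i=1,\ldots,n),\tag{1}
$$

where the $(x_{i1},\ldots,x_{id},z_i)$ are independent copies of a mean zero $(X_1,\ldots,X_d,Z)$, with $Z\in\mathbb R^{p}$. The significant predictors, those with nonzero coefficients, are the first $g$ curves and the first $q$ scalars. The number $d$, the functions $\beta_{j0}$ and the laws of the $X_j$ and $\epsilon_i$ are fixed. The subscript $n$ is dropped from $p_n$, $q_n$, $s_n$ and $\lambda_n$.

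The covariance operator $K_j$ of $X_j$ has eigenvalues $w_{j1}>w_{j2}>\cdots$ and a complete orthonormal system of eigenfunctions $\phi_{jk}$. Put $\xi_{ijk}=\langle x_{ij},\phi_{jk}\rangle$ and $b_{jk0}=\langle\beta_{j0},\phi_{jk}\rangle$.

Each curve is available through an estimate $\hat x_{ij}$ obtained from noisy measurements. Let $(\hat w_{jk},\hat\phi_{jk})$ be the ordered orthonormal eigenpairs of $\hat K_j=n^{-1}\sum_i\hat x_{ij}\otimes\hat x_{ij}$, with the usual convention $\langle\hat\phi_{jk},\phi_{jk}\rangle\ge0$. The estimated scores $\hat\xi_{ijk}=\langle\hat x_{ij},\hat\phi_{jk}\rangle$ satisfy $\sum_i\hat\xi_{ijk}^2=n\hat w_{jk}$.

Let $\mathcal F$ be the $\sigma$-field generated by all the $x_{ij}$, $\hat x_{ij}$ and $z_i$. Throughout, the $\epsilon_i$ are independent and identically distributed subGaussian variables with mean zero and variance $\sigma^2$, and are independent of $\mathcal F$.

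### 2·2. *The criterion and the oracle estimator*

Arrange the predictors in $d+p$ blocks, each with a coefficient $\eta_u$, a design matrix $D_u$ and a penalty level $\lambda_u$. For the $j$th curve and the $l$th scalar these are

$$
\begin{aligned}
\eta_j&=(b_{j1},\ldots,b_{js})^{\mathrm T}, & D_j&=(\hat\xi_{ijk})_{i\le n,\,k\le s}, & \lambda_j&=\lambda\Big(\sum_{k\le s}\hat w_{jk}\Big)^{1/2},\\
\eta_{d+l}&=\gamma_l, & D_{d+l}&=(z_{1l},\ldots,z_{nl})^{\mathrm T}, & \lambda_{d+l}&=\lambda .
\end{aligned}
$$

The standardized parameter $\tilde\eta$ has entries $w_{jk}^{1/2}b_{jk}$ and $\gamma_l$, and its true value is $\tilde\eta_0$. With $y=(y_1,\ldots,y_n)^{\mathrm T}$, the criterion of Kong et al. (2016) is

$$
Q_n(\tilde\eta)=\Big\|y-\sum_uD_u\eta_u\Big\|^2+2n\sum_uJ_{\lambda_u}(\|\eta_u\|),\tag{2}
$$

where $J$ is the smoothly clipped absolute deviation penalty. Only two of its properties are used:

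$$
J_\lambda(t)=\lambda t\quad(0\le t\le\lambda),\qquad J_\lambda\text{ is constant on }[3{\cdot}7\lambda,\infty).\tag{3}
$$

The oracle estimator fits the significant blocks by unpenalized least squares and sets the others to zero. Denote its blocks by $\hat\eta_u$, its entries by $\hat b_{jk}$ and $\hat\gamma_l$, and its standardized form by $\check\eta$. Put $\hat\beta_j=\sum_{k\le s}\hat b_{jk}\hat\phi_{jk}$.

## 3. ASYMPTOTIC PROPERTIES

The letters $c$ and $C$ denote positive constants, and conditions involving $j$ hold for $j=1,\ldots,d$. The first two conditions govern the eigenvalues and the regression functions:

(A1) $w_{jk}-w_{j,k+1}\ge ck^{-a-1}$ for $k\ge1$, where $a>1$;

(A2) $|b_{jk0}|\le Ck^{-b}$ for $k\ge1$.

The truncation is restricted from above and below:

(A3′) $s^{2a+2}=o(n)$;

(A4) $n=o(s^{2b-1})$.

Together these give $s^{2b-2a-3}\to\infty$, so $s\to\infty$ and $b>a+3/2$. The dimensions and the penalty level satisfy

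(A5′) $q^2=o(n)$;

(A6′) $\log p=o(n\lambda^2)$;

(A7′) $\lambda\to0$, $\;q+s=o(n\lambda^2)$ and $\min_{l\le q}|\gamma_{l0}|/\lambda\to\infty$.

A prime marks a relaxed condition. Kong et al. (2016) also require $s^{a+4}=o(n)$ and $s^{a+2}q^2=o(n)$. In place of (A6′) they assume $p=O\{\exp(n^\alpha)\}$ and $n^{2\alpha}=o(n\lambda^2)$ for some $\alpha\in(0,1/2)$, which imply it.

For the regularity conditions, let $N_i\in\mathbb R^{gs+q}$ list the significant standardized predictors $w_{jk}^{-1/2}\xi_{ijk}$ $(j\le g,\ k\le s)$ and $z_{il}$ $(l\le q)$. Put $U=E(N_1N_1^{\mathrm T})$, and assume that

(C1) $E\|X_j\|^4<\infty$ and $\max_{l\le q}E(Z_l^4)\le C$;

(C2) $\sum_{i=1}^n\|\hat x_{ij}-x_{ij}\|^2=O_p(1)$;

(C3) the smallest eigenvalue of $U$ is at least $c$;

(C4) $\max_{l\le p}n^{-1}\sum_{i=1}^nz_{il}^2=O_p(1)$.

As I recall them, (B1) gives the curves moments of all orders, and (B2)–(B4) prescribe local linear smoothing of twice differentiable curves on a dense design, as in Lemma 3 of the Appendix. Condition (B5) makes the $Z_l$ uniformly subGaussian and bounds the eigenvalues of $U$ above and below. These contain (C1) and (C3). Lemma 3 derives (C4), and (C2) with $o_p(1)$ in place of $O_p(1)$.

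**THEOREM 1.** *In the setting of §2, assume (A1), (A2), (A3′), (A4), (A5′)–(A7′) and (C1)–(C4). With probability tending to one, $\check\eta$ is uniquely defined, is a strict local minimizer of $Q_n$, and has exactly the significant blocks nonzero. Moreover,*

$$
\|\check\eta-\tilde\eta_0\|=O_p[\{(q+s)/n\}^{1/2}],\qquad\|\hat\beta_j-\beta_{j0}\|^2=O_p\{s^a(q+s)/n\}.
$$

This contains both conclusions of Theorem 1 of Kong et al. (2016), and the rate for $\hat\beta_j$ that they deduce from it.

The next result is a by-product and is not needed for Theorem 1. Let $\gamma^{(1)}=(\gamma_1,\ldots,\gamma_q)^{\mathrm T}$, and let $Z_S$ be the corresponding $n\times q$ design matrix. Let $\tilde Z$ be the residual from regressing $Z_S$ on $(D_1,\ldots,D_g)$, and put $V=\tilde Z^{\mathrm T}\tilde Z$.

**THEOREM 2.** *Assume the conditions of Theorem 1, with $o_p(1)$ in (C2). If the nonrandom matrices $A_n$ have $q$ columns and a fixed number of rows, and $A_nA_n^{\mathrm T}\to G$, then in distribution*

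$$
A_nV^{1/2}(\hat\gamma^{(1)}-\gamma_0^{(1)})\to N(0,\sigma^2G).
$$

Thus the scalar covariates must be adjusted for the curves, as in the fixed-dimensional result of Shin (2009), while estimating the scores adds no further variance term. Theorem 2 of Kong et al. (2016) gives a different covariance, which fails in the following case.

*Example.* Take $d=g=p=q=1$, drop the index $j$, and let $X$ be Gaussian on $[0,1]$ with the cosine eigenbasis and $w_k=k^{-8}$. Let $\beta_0=\phi_1$ and $\gamma_0=1$, with Gaussian errors, and set

$$
Z=\rho\langle X,\phi_1\rangle+(1-\rho^2)^{1/2}\zeta,
$$

where $0<\rho<1$ and $\zeta$ is standard normal and independent of $X$. Smooth the curves as in Lemma 3. The original conditions (A1)–(A7) hold with $a=8$, $b=11$, $s=\lceil n^{1/20}\rceil$, $\alpha=1/8$ and $\lambda=n^{-1/4}$.

Here $\Xi=E(XZ)=\rho\phi_1$. Each term defining the matrix $B_n$ of Kong et al. contains a factor $b_{k0}\langle\Xi,\phi_v\rangle$ with $v\ne k$, so $B_n=0$. Their formula therefore gives $n^{1/2}(\hat\gamma-1)$ the limiting variance $\sigma^2$.

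However, $n/V$ is the last diagonal entry of $(\hat N^{\mathrm T}\hat N/n)^{-1}$, with $\hat N$ as in Lemma 2. The eigenvalues of $U$ lie in $[1-\rho,1+\rho]$, so (8) below gives $\hat N^{\mathrm T}\hat N/n-U=o_p(1)$ in operator norm. Hence $V/n\to1-\rho^2$ in probability, and the limiting variance is $\sigma^2/(1-\rho^2)$. By the remark after the proof of Theorem 1, no other choice of local minimizer with the stated rate and sparsity changes this.

## 4. POTENTIAL EXTENSIONS

Two variants of Theorem 1 need no new argument. First, the smoothed curves may be centred at their sample mean. This preserves (C2), because $n\|n^{-1}\sum_ix_{ij}\|^2=O_p(1)$.

Second, the scalar columns, if nonzero, may be standardized empirically, which amounts to taking $\lambda_u=\lambda n^{-1/2}\|D_u\|_F$ for every block. Condition (C4) can then be dropped. It is no longer needed for (11) below, and the significant columns have uniformly bounded mean squares by (8) and (C1).

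A diverging number of curves is not covered, since Lemma 1 would then be needed uniformly in $j$.

## APPENDIX: AUXILIARY LEMMAS AND PROOFS

### *Auxiliary lemmas*

Two textbook inequalities are used.

- **Weyl's inequality.** The $k$th largest eigenvalues of two compact positive semidefinite operators differ by at most the operator norm of their difference (Bosq, 2000, Lemma 4.2).
- **Hoeffding's inequality.** For $\epsilon=(\epsilon_1,\ldots,\epsilon_n)^{\mathrm T}$ and a fixed unit vector $v$, $\mathrm{pr}(|v^{\mathrm T}\epsilon|>t)\le2\exp(-ct^2)$, where $c$ depends only on the law of $\epsilon_1$ (Vershynin, 2018, Theorem 2.6.3).

Lemmas 1 and 2 assume the conditions of Theorem 1.

**LEMMA 1.** *Let $\bar\beta_j=\sum_{k\le s}b_{jk0}\hat\phi_{jk}$. For each $j$,*

$$
\text{(a)}\quad\|\bar\beta_j-\beta_{j0}\|=O_p(n^{-1/2}),\qquad\quad\text{(b)}\quad\frac1n\sum_{i=1}^n\sum_{k\le s}\frac{(\hat\xi_{ijk}-\xi_{ijk})^2}{w_{jk}}=o_p(1).
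$$

*Proof.* Drop $j$, and put $\Delta=\hat K-K$ and $\delta=\|\Delta\|_F$. The operator $\tilde K=n^{-1}\sum_ix_i\otimes x_i$ satisfies $E\|\tilde K-K\|_F^2\le E\|X\|^4/n$. By (C2) and the Cauchy–Schwarz inequality,

$$
\|\hat K-\tilde K\|_F\le n^{-1}\sum_i\|\hat x_i-x_i\|\,(\|\hat x_i-x_i\|+2\|x_i\|)=O_p(n^{-1/2}).
$$

With Weyl's inequality and (A3′), this gives

$$
\sup_k|\hat w_k-w_k|\le\delta=O_p(n^{-1/2}),\qquad s^{a+1}\delta=o_p(1).\tag{4}
$$

Let $c$ be the constant in (A1). That condition gives $|w_k-w_l|\ge ck^{-a-1}$ for $l\ne k$ and, on summing the gaps, $w_k^{-1}\le Ck^a$. Work on the event $2\delta\le cs^{-a-1}$, whose probability tends to one. There, for $k\le s$ and $l\ne k$,

$$
\hat w_k\le2w_k,\qquad|\hat w_k-w_l|\ge ck^{-a-1}/2 .
$$

Put $\theta_k=\langle\hat\phi_k,\phi_k\rangle\in[0,1]$. Since $\langle\Delta\hat\phi_k,\phi_l\rangle=(\hat w_k-w_l)\langle\hat\phi_k,\phi_l\rangle$,

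$$
\|\hat\phi_k-\phi_k\|^2=2(1-\theta_k)\le2(1-\theta_k^2)=2\sum_{l\ne k}\langle\hat\phi_k,\phi_l\rangle^2\le Ck^{2a+2}\|\Delta\hat\phi_k\|^2 .
$$

The $\hat\phi_k$ are orthonormal, so $\sum_k\|\Delta\hat\phi_k\|^2\le\delta^2$. This yields the weighted inequality

$$
\sum_{k\le s}k^{-2a-2}\|\hat\phi_k-\phi_k\|^2\le C\delta^2.\tag{5}
$$

For (a), the Cauchy–Schwarz inequality and (5) give

$$
\|\bar\beta-\beta_0\|\le C\delta\Big(\sum_{k\le s}k^{2a+2}b_{k0}^2\Big)^{1/2}+\Big(\sum_{k>s}b_{k0}^2\Big)^{1/2}.
$$

The first sum is bounded because $b>a+3/2$. The second is $O(s^{1-2b})=o(n^{-1})$ by (A4).

For (b), write $\hat\xi_{ik}-\xi_{ik}=\langle\hat x_i,\hat\phi_k-\phi_k\rangle+\langle\hat x_i-x_i,\phi_k\rangle$. It suffices to bound the two terms separately. By Bessel's inequality, the second contributes at most $(nw_s)^{-1}\sum_i\|\hat x_i-x_i\|^2=O_p(s^a/n)=o_p(1)$. For the first, $\hat K\hat\phi_k=\hat w_k\hat\phi_k$ gives the exact identity

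$$
\begin{aligned}
\frac1n\sum_i\langle\hat x_i,\hat\phi_k-\phi_k\rangle^2
&=\hat w_k-2\hat w_k\theta_k+\langle\hat K\phi_k,\phi_k\rangle\\
&=\hat w_k\|\hat\phi_k-\phi_k\|^2+(w_k-\hat w_k)+\langle\Delta\phi_k,\phi_k\rangle .
\end{aligned}\tag{6}
$$

The right side is at most $2w_k\|\hat\phi_k-\phi_k\|^2+2\delta$. Divide by $w_k$ and sum over $k\le s$. By (5) the total is at most $C(s^{2a+2}\delta^2+s^{a+1}\delta)$, which is $o_p(1)$ by (4). ∎

Let $N$ have rows $N_i^{\mathrm T}$, and obtain $\hat N$ from it by replacing $\xi_{ijk}$ with $\hat\xi_{ijk}$. The subscript $S$ restricts a parameter to the significant blocks. Define $r\in\mathbb R^n$ by

$$
y=\hat N\tilde\eta_{0S}+r+\epsilon .
$$

**LEMMA 2.** *With probability tending to one, $\|\hat Nv\|\ge cn^{1/2}\|v\|$ for all $v$. Moreover, $\|r\|=O_p(1)$.*

*Proof.* Since $\|N_1\|^2\le Cs^a\sum_j\|x_{1j}\|^2+\sum_{l\le q}z_{1l}^2$, conditions (C1), (A3′) and (A5′) give

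$$
E\|N_1\|^4=O(s^{2a}+q^2)=o(n).\tag{7}
$$

Now $E\|N^{\mathrm T}N/n-U\|_F^2\le E\|N_1\|^4/n$. Together with Lemma 1(b), this shows that

$$
\|N^{\mathrm T}N/n-U\|_F=o_p(1),\qquad\|\hat N-N\|_F=o_p(n^{1/2}).\tag{8}
$$

The first claim follows from (C3) and $\|\hat Nv\|\ge\|Nv\|-\|\hat N-N\|_F\|v\|$.

For the second, $\sum_{k\le s}\hat\xi_{ijk}b_{jk0}=\langle\hat x_{ij},\bar\beta_j\rangle$, so

$$
r_i=\sum_{j\le g}\big(\langle x_{ij},\beta_{j0}-\bar\beta_j\rangle+\langle x_{ij}-\hat x_{ij},\bar\beta_j\rangle\big).
$$

As $\|\bar\beta_j\|\le\|\beta_{j0}\|$, Lemma 1(a) and (C2) give

$$
\|r\|^2\le2g\sum_{j\le g}\Big(\|\beta_{j0}-\bar\beta_j\|^2\sum_i\|x_{ij}\|^2+\|\beta_{j0}\|^2\sum_i\|\hat x_{ij}-x_{ij}\|^2\Big)=O_p(1).\qquad∎
$$

### *Proof of Theorem 1*

*Step 1: the rates.* By Lemma 2, $\hat N$ has full column rank with probability tending to one. Let $P$ be the orthogonal projection onto its column space, so that $\hat N(\check\eta_S-\tilde\eta_{0S})=Pr+P\epsilon$. Since $E(\|P\epsilon\|^2\mid\mathcal F)\le\sigma^2(gs+q)$, Lemma 2 and (A7′) give

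$$
\|r\|+\|P\epsilon\|=O_p\{(q+s)^{1/2}\}=o_p(n^{1/2}\lambda).\tag{9}
$$

The rate for $\check\eta$ follows from the lower bound in Lemma 2. On the original scale, with $\eta_{j0}=(b_{j10},\ldots,b_{js0})^{\mathrm T}$,

$$
\|\hat\beta_j-\bar\beta_j\|^2=\|\hat\eta_j-\eta_{j0}\|^2\le w_{js}^{-1}\|\check\eta-\tilde\eta_0\|^2=O_p\{s^a(q+s)/n\}=o_p(1),\tag{10}
$$

because $s^a$ and $q+s$ are both $o(n^{1/2})$. Lemma 1(a) now gives the rate for $\hat\beta_j$.

*Step 2: the significant blocks lie where the penalty is flat.* By Step 1, $\max_{l\le q}|\hat\gamma_l-\gamma_{l0}|=o_p(\lambda)$, whereas $\min_{l\le q}|\gamma_{l0}|/\lambda\to\infty$. For $j\le g$, (10) shows that $\|\hat\eta_j\|\to\|\beta_{j0}\|>0$ in probability, whereas $\lambda_j^2\le\lambda^2n^{-1}\sum_i\|\hat x_{ij}\|^2=o_p(1)$. Thus, with probability tending to one, $\|\hat\eta_u\|>3{\cdot}7\lambda_u$ for every significant block.

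*Step 3: the residual is nearly orthogonal to every block.* The residual is

$$
e=y-\hat N\check\eta_S=\epsilon+(I-P)r-P\epsilon .
$$

Let $\tau$ be the maximum of $|v^{\mathrm T}e|/\|v\|$ over the nonzero columns $v$ of all the $D_u$. There are at most $ds+p$ such columns, and they are $\mathcal F$-measurable. Hoeffding's inequality given $\mathcal F$ and a union bound yield

$$
\tau\le O_p[\{\log(ds+p)\}^{1/2}]+\|r\|+\|P\epsilon\|=o_p(n^{1/2}\lambda),
$$

by (9), (A6′) and (A7′).

By (4), all $\lambda_u$ are positive with probability tending to one. For a curve, $\|D_u\|_F/\lambda_u=n^{1/2}/\lambda$ exactly. For the scalars this ratio is $O_p(n^{1/2}/\lambda)$ uniformly, by (C4). Since $\|D_u^{\mathrm T}e\|\le\tau\|D_u\|_F$,

$$
\max_u\frac{\|D_u^{\mathrm T}e\|}{n\lambda_u}=o_p(1).\tag{11}
$$

*Step 4: local minimality.* Work on the event that $\hat N$ has full rank, the conclusion of Step 2 holds, and the maximum in (11) is below one. Replace each $\hat\eta_u$ by $\hat\eta_u+h_u$. For all sufficiently small $h$, (3) shows that the significant penalties are unchanged, while each remaining penalty equals $\lambda_u\|h_u\|$. The normal equations give $D_u^{\mathrm T}e=0$ for the significant blocks. Hence (2) changes by exactly

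$$
\Big\|\sum_uD_uh_u\Big\|^2+2\sum_{u\text{ not significant}}\big(n\lambda_u\|h_u\|-e^{\mathrm T}D_uh_u\big).
$$

If $h_u\ne0$ for some insignificant block, the second term is positive. Otherwise it vanishes, and the first term is positive unless $h=0$. Standardization is an invertible linear map, so $\check\eta$ is a strict local minimizer of $Q_n$. Its insignificant blocks vanish by construction, and the others are nonzero by Step 2. ∎

*Remark.* Step 2 uses only the rate for $\check\eta$. Any local minimizer with that rate, whose insignificant blocks vanish, therefore solves the normal equations of the significant blocks with probability tending to one. It then equals $\check\eta$.

### *Proof of Theorem 2*

Let $\beta_j^\perp$ be the component of $\beta_{j0}$ orthogonal to $\hat\phi_{j1},\ldots,\hat\phi_{js}$. Then $\|\beta_j^\perp\|\le\|\beta_{j0}-\bar\beta_j\|$, and $\hat w_{j,s+1}=o_p(1)$ by (4). Lemma 1(a) gives

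$$
\sum_i\langle\hat x_{ij},\beta_j^\perp\rangle^2\le n\hat w_{j,s+1}\|\beta_j^\perp\|^2=o_p(1).
$$

By the strengthened (C2), the vector $r^*$ with entries

$$
r_i^*=\sum_{j\le g}\big(\langle x_{ij}-\hat x_{ij},\beta_{j0}\rangle+\langle\hat x_{ij},\beta_j^\perp\rangle\big)
$$

therefore has norm $o_p(1)$. Moreover, $y-Z_S\gamma_0^{(1)}-r^*-\epsilon$ lies in the column space of $(D_1,\ldots,D_g)$. The matrix $L=\tilde ZV^{-1/2}$ has orthonormal columns, and $\hat\gamma^{(1)}=V^{-1}\tilde Z^{\mathrm T}y$, so

$$
A_nV^{1/2}(\hat\gamma^{(1)}-\gamma_0^{(1)})=A_nL^{\mathrm T}(\epsilon+r^*)=A_nL^{\mathrm T}\epsilon+o_p(1).
$$

Given $\mathcal F$, the leading term has covariance $\sigma^2A_nA_n^{\mathrm T}$. As in Huber (1973), it remains to bound the leverages. The columns of $L$ lie in the range of $P$, so by Lemma 2 its rows satisfy $\|L_i\|^2\le P_{ii}\le C\|\hat N_i\|^2/n$ with probability tending to one. By (7) and (8),

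$$
\max_i\|\hat N_i\|\le\Big(\sum_i\|N_i\|^4\Big)^{1/4}+\|\hat N-N\|_F=o_p(n^{1/2}).
$$

The weights $A_nL_i$ thus have bounded sum of squared norms and maximum norm $o_p(1)$. Since the errors are identically distributed, Lindeberg's condition holds given $\mathcal F$, in probability. The conditional characteristic function converges in probability to that of $N(0,\sigma^2G)$, and bounded convergence completes the proof. ∎

### *Verification of the regularity conditions*

The following facts are standard and are proved for completeness. Part (a) follows the treatment of local polynomial weights in Tsybakov (2009, §1.6).

**LEMMA 3.** *(a) Let $\hat x_{ij}$ be the local linear smoother of $W_{ijl}=x_{ij}(t_{ijl})+\varepsilon_{ijl}$ $(l=1,\ldots,m_{ij})$, and put $m_j=\min_im_{ij}$. Suppose that:*

1. *$X_j$ is twice continuously differentiable and $E\|X_j''\|^2<\infty$;*
2. *the measurement errors on each curve are uncorrelated, independent of the curve, and have mean zero and bounded variance;*
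3. *the $t_{ijl}$ are nonrandom and divide $T$ into intervals of lengths between $c/m_{ij}$ and $C/m_{ij}$;*
4. *the kernel $\kappa$ is a continuous, compactly supported density with mass on both sides of zero;*
5. *the bandwidths lie between $cm_j^{-1/5}$ and $Cm_j^{-1/5}$, and $m_jn^{-5/4}\to\infty$.*

*Then $\sum_i\|\hat x_{ij}-x_{ij}\|^2=o_p(1)$.*

*(b) If the $Z_l$ are subGaussian uniformly in $l$ and $n$, and $\log p=o(n)$, then (C4) holds.*

*Proof.* (a) Fix a curve $x$ with $m$ measurements and bandwidth $h$, and a point $t\in T$. Uniformly over curves, $h\to0$ and $mh\to\infty$. Put $u_l=(t_l-t)/h$, $v_l=(1,u_l)^{\mathrm T}$ and $B=(mh)^{-1}\sum_l\kappa(u_l)v_lv_l^{\mathrm T}$.

The kernel is bounded below on a fixed interval on each side of zero. For small $h$, one of these intervals, $I$, satisfies $t+hI\subset T$, and each outer third of $I$ contains at least $cmh$ of the $u_l$. An affine function with a unit coefficient vector cannot be arbitrarily small at points of both outer thirds, so its absolute value is at least $c$ throughout one of them. Hence the smallest eigenvalue of $B$ is bounded below, uniformly in $t$.

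The smoother is $\hat x(t)=\sum_l\omega_lW_l$, where $\omega_l=(mh)^{-1}\kappa(u_l)(1,0)B^{-1}v_l$. These weights satisfy

$$
\sum_l\omega_l=1,\qquad\sum_l\omega_l(t_l-t)=0,\qquad|\omega_l|\le C/(mh).
$$

At most $Cmh$ of them are nonzero, all with $|t_l-t|\le Ch$. The noise in $\hat x(t)$ therefore has variance at most $C/(mh)$. By Taylor's formula, the squared bias given $x$ is at most

$$
\Big(Ch\int_{|u-t|\le Ch}|x''(u)|\,du\Big)^2\le Ch^3\int_{|u-t|\le Ch}x''(u)^2\,du,
$$

with the integrals restricted to $T$. Integrating over $t$ and taking expectations gives

$$
E\|\hat x-x\|^2\le C\{h^4+(mh)^{-1}\}\le Cm_j^{-4/5}=o(n^{-1})
$$

uniformly over curves. Markov's inequality proves (a).

(b) Choose $c$ with $E\exp(cZ_l^2)\le\exp(1)$ for all $l$ and $n$. Then $\mathrm{pr}(c\sum_iz_{il}^2>2n)\le\exp(-n)$. A union bound completes the proof, since $p\exp(-n)\to0$. ∎

## REFERENCES

BOSQ, D. (2000). *Linear Processes in Function Spaces*. New York: Springer.

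DAVIS, C. & KAHAN, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* **7**, 1–46.

FAN, J. & LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

FANG, Q., GUO, S. & QIAO, X. (2020). Finite sample theory for high-dimensional functional/scalar time series with applications. arXiv:2004.07781.

HALL, P. & HOROWITZ, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics* **35**, 70–91.

HALL, P. & HOSSEINI-NASAB, M. (2006). On properties of functional principal components analysis. *Journal of the Royal Statistical Society, Series B* **68**, 109–126.

HUBER, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Annals of Statistics* **1**, 799–821.

JIRAK, M. & WAHL, M. (2018). Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869.

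KIM, Y., CHOI, H. & OH, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association* **103**, 1665–1673.

KONG, D., XUE, K., YAO, F. & ZHANG, H. H. (2016). Partially functional linear regression in high dimensions. *Biometrika* **103**, 147–159.

LIAN, H. (2011). Shrinkage estimation and selection for multiple functional regression. arXiv:1108.3904.

LV, S., HE, X. & WANG, J. (2021). Kernel-based estimation for partially functional linear model: minimax rates and randomized sketches. arXiv:2110.09042.

SHIN, H. (2009). Partial functional linear regression. *Journal of Statistical Planning and Inference* **139**, 3405–3418.

STRANG, G. & FIX, G. J. (1973). *An Analysis of the Finite Element Method*. Englewood Cliffs: Prentice-Hall.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

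WAHL, M. (2018). A note on the prediction error of principal component regression. arXiv:1811.02998.
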